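# A STRONGLY CONVERGENT ALGORITHM FOR EQUILIBRIUM PROBLEMS AND WEAKLY INWARD GENERALIZED $J$-NONEXPANSIVE MAPS WITHOUT CONVEXITY OF $JC$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $E$ is a reflexive real Banach space, that $E$ and $E^*$ are strictly convex with the Kadec–Klee property, and that $C\subset E$ is closed. We approximate a common $J$-fixed point of countably many generalized $J$-nonexpansive maps $T_i:C\to E^*$ that also solves a monotone generalized mixed equilibrium problem. We assume that a common solution exists, that the equilibrium resolvent exists on $C$, and that the maps are closed or satisfy the NST-condition with a family of closed maps. Chidume, Nnakwe and Otubo studied this problem when both $C$ and $JC$ are convex. If $C$ is convex and the maps $J^{-1}T_i$ are weakly inward, we need no assumption on $JC$: from every starting point in $C$, our algorithm converges strongly to the solution that is nearest in the sense of Alber's functional. Without inwardness, weak sequential closedness of $JC$ gives convergence to the nearest solution whenever that solution is unique, as it is for generic starting points. In uniformly convex and uniformly smooth spaces, no deterministic method that consults finitely many maps per step can give this last guarantee unless $JC$ is weakly sequentially closed. In $\ell_p$, $1<p<\infty$, $p\ne2$, neither inwardness nor existence of the resolvent can simply be deleted.

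**Key Words and Phrases:** Generalized mixed equilibrium problem, $J$-fixed point, weakly inward map, shrinking projection method, strong convergence.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 47J20.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with normalized duality map $J:E\to E^*$, and let $C\subset E$ be nonempty and closed. Given $f:JC\times JC\to\mathbb R$, $\varphi:JC\to\mathbb R$ and $A:C\to E^*$, the generalized mixed equilibrium problem asks for $v\in C$ with

$$\Theta(v,y):=f(Jv,Jy)+\varphi(Jy)-\varphi(Jv)+\langle y-v,Av\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$

We write $GMEP$ for its solution set. Minimization problems, variational inequalities and the equilibrium problems of Blum and Oettli [2] are special cases.

A point $z\in C$ is a $J$-fixed point of $T:C\to E^*$ if $Tz=Jz$ (see Chidume and Idu [4]). The set of such points is denoted by $F_J(T)$. For a sequence of maps $T_i:C\to E^*$ we seek an element of

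$$\Omega:=GMEP\cap\bigcap_{i=1}^\infty F_J(T_i).$$

Following Takahashi, Takeuchi and Kubota [17] and Klin-eam, Suantai and Takahashi [11], Chidume, Nnakwe and Otubo proposed a shrinking projection method for this problem and stated the following result. The terminology is recalled in Section 2.

**Theorem 1.1.** (as stated in [5, Theorem 3.6]) *Assume that $E$ is uniformly convex and uniformly smooth, and that both $C$ and $JC$ are closed and convex. Assume that $f$ satisfies $(A_1)$–$(A_4)$, $\varphi$ is convex and lower semicontinuous, and $A$ is monotone and continuous. If the $T_i$ are generalized $J$-nonexpansive, satisfy the NST-condition with a family of closed maps of the same kind, and $\Omega\neq\emptyset$, then the iterates of [5] started at $x\in C$ converge strongly to $Rx$, where $R$ is the sunny generalized nonexpansive retraction of $E$ onto $\Omega$.*

One hypothesis is tacit here. The iteration uses the resolvent of (1.1) as a map from $E$ to $C$, but [5, Lemma 3.3] proves only that the resolvent inequality has at most one solution. We make existence explicit, and require it only on $C$:

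**(R)** For all $u\in C$ and $r>0$ there is $v\in C$ such that
$$\Theta(v,y)+\frac1r\langle v-u,Jy-Jv\rangle\ge0\qquad\forall y\in C.\tag{1.2}$$

In the setting of Theorem 1.1, condition (R) holds if $A=0$ or if $E$ is a Hilbert space. It can fail otherwise, and Theorem 3.11 shows that Theorem 1.1 is false without some such assumption.

The most restrictive explicit hypothesis is the convexity of $JC$. For $p\ne2$ it fails for the hyperplane $\{u:u_0=1\}$ of $\ell_p$ and for the set of probability densities in $L_p$. The method depends on it because, by Kohsaka and Takahashi [12], a closed set $C$ is a sunny generalized nonexpansive retract of $E$ exactly when $JC$ is closed and convex.

To our knowledge, later strong convergence theorems for this class of maps keep this hypothesis. For instance, the inertial and error-tolerant theorem of Uba [19] has $C=E$. A parallel line of work [22, 20, 21] treats finite and countable systems of constraints, and [21] removes the NST-condition. Those papers concern the reversed inequality $\phi(z,J^{-1}Tx)\le\phi(z,x)$. There the fixed point sets are convex in $E$ itself, and the present difficulty does not arise.

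The purpose of this paper is to remove the convexity of $JC$ and to determine what can replace it. We shrink subsets of $E^*$ that need not lie in $JC$, and return to $C$ by Alber's generalized projection before evaluating the maps. Assume (R), $\Omega\neq\emptyset$, and the monotonicity, closedness and geometric conditions of Theorem 3.6, which are weaker than those of Theorem 1.1. We prove the following.

1. If $C$ is convex and each $J^{-1}T_i$ is weakly inward, for example a self-map of $C$, then nothing need be assumed about $JC$. For $x\in C$ the iterates converge strongly to $Rx$, where $R$ is the sunny generalized nonexpansive retraction of $C$ onto $\Omega$ (Corollary 3.7).
2. If $JC$ is weakly sequentially closed, then neither inwardness nor convexity of $C$ is needed. The iterates converge strongly to the nearest solution whenever it is unique, and it is unique for a dense $G_\delta$ set of starting points in $E$ (Theorem 3.6).

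We then consider all deterministic methods that consult finitely many maps per step. In uniformly convex and uniformly smooth spaces, the condition on $JC$ in (2) is necessary for any such method to give the guarantee in (2) (Theorem 3.10). In $\ell_p$, $p\neq2$, deleting inwardness from (1) leaves no such method that always converges to a solution, nearest or not (Theorem 3.11).

## 2. Preliminaries

A Banach space has the *Kadec–Klee property* if $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $u_n\to u$. Throughout the paper we assume:

**(K)** $E$ is a reflexive real Banach space, and both $E$ and $E^*$ are strictly convex and have the Kadec–Klee property.

Every uniformly convex and uniformly smooth space satisfies (K). Under (K), the space $E$ is smooth, $J$ is a bijection, $J^{-1}$ is the duality map of $E^*$, and $\langle u-v,Ju-Jv\rangle>0$ for $u\ne v$. For $x,y\in E$ and $w\in E^*$ put

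$$V(x,w)=\|x\|^2-2\langle x,w\rangle+\|w\|^2,\qquad\phi(x,y)=V(x,Jy).$$

Then $V(x,w)\ge(\|x\|-\|w\|)^2$, and $V(x,w)=0$ if and only if $w=Jx$. Expanding both sides shows that

$$V(y,w)=\phi(y,c)+V(c,w)-2\langle y-c,w-Jc\rangle\qquad(y,c\in E,\ w\in E^*).\tag{2.1}$$

**Definition 2.1.** A map $T:C\to E^*$ is *generalized $J$-nonexpansive* [5] if $F_J(T)\ne\emptyset$ and $\phi(J^{-1}Tu,z)\le\phi(u,z)$ for all $u\in C$ and $z\in F_J(T)$. It is *closed* if its graph is norm closed.

A sequence $\{T_n\}$ satisfies the *NST-condition* with a family $\Gamma$ if, for bounded $\{u_n\}\subset C$, the relation $\|Ju_n-T_nu_n\|\to0$ implies $\|Ju_n-Tu_n\|\to0$ for every $T\in\Gamma$. We write $F_J(\Gamma)=\bigcap_{T\in\Gamma}F_J(T)$.

For convex $C$, a map $S:C\to E$ is *weakly inward* (cf. Halpern and Bergman [6]) if, for each $c\in C$, the point $Sc$ lies in the closure of $\{c+t(y-c):t\ge0,\ y\in C\}$.

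For a bifunction $g$ on a closed convex set we use the customary conditions:

- $(A_1)$ $g(a,a)=0$;
- $(A_2)$ $g(a,b)+g(b,a)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}g(a+t(c-a),b)\le g(a,b)$;
- $(A_4)$ $g(a,\cdot)$ is convex and lower semicontinuous.

A bifunction on any set is called *monotone* if it satisfies $(A_2)$.

**Lemma 2.2.** (Alber [1]) *Let $L\subset E$ be nonempty, closed and convex, and let $w\in E^*$. Then $V(\cdot,w)$ has a unique minimizer $Q_Lw$ on $L$. A point $c\in L$ equals $Q_Lw$ if and only if $\langle y-c,w-Jc\rangle\le0$ for all $y\in L$.*

Applied in $E^*$, this says that $V(x,\cdot)$ has a unique minimizer $b=P_Bx$ on each nonempty closed convex set $B\subset E^*$, and that

$$\langle x-J^{-1}b,w-b\rangle\le0\qquad\forall w\in B.\tag{2.2}$$

**Lemma 2.3.** (Kamimura and Takahashi [9]) *In a smooth and uniformly convex space, if $\{u_n\}$ or $\{y_n\}$ is bounded and $\phi(u_n,y_n)\to0$, then $\|u_n-y_n\|\to0$.*

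**Lemma 2.4.** (Blum and Oettli [2]; see [18]) *Let $L$ be a nonempty closed convex subset of a smooth, strictly convex and reflexive space, and let $g:L\times L\to\mathbb R$ satisfy $(A_1)$–$(A_4)$. For each point $u$ of the space and each $r>0$ there is $v\in L$ with $g(v,y)+\frac1r\langle y-v,Jv-Ju\rangle\ge0$ for all $y\in L$.*

Let $X\subset E$ be convex and let $R$ be a retraction of $X$ onto $F\subset X$. Put $x_t=Rx+t(x-Rx)$. The retraction is *sunny* if $Rx_t=Rx$ whenever $t\ge0$ and $x_t\in X$. It is *generalized nonexpansive* if $\phi(Rx,z)\le\phi(x,z)$ for all $x\in X$ and $z\in F$.

**Lemma 2.5.** (cf. Ibaraki and Takahashi [8]) *The retraction $R$ is sunny and generalized nonexpansive if and only if $\langle x-Rx,Jz-JRx\rangle\le0$ for all $x\in X$ and $z\in F$. In that case $Rx$ is the only minimizer of $\phi(x,\cdot)$ on $F$, so there is at most one such retraction.*

*Proof.* The inequality and (2.1) give $\phi(x_t,z)\ge\phi(x_t,Rx)+\phi(Rx,z)$ for $t\ge0$. So $R$ is generalized nonexpansive, and $Rx$ is the only minimizer of $\phi(x_t,\cdot)$ on $F$. If $x_t\in X$, then $Rx_t$ is also that minimizer, so $R$ is sunny. For the converse, differentiate $\phi(Rx,z)\le\phi(x_t,z)$ at $t=0^+$. ∎

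## 3. Main Results

Let $\widehat C$ be the closed convex hull of $C$, and write $Q=Q_{\widehat C}$.

**Definition 3.1.** A set $D\subset E^*$ is *admissible* for $C$ if it is weakly sequentially closed, $JC\subset D$ and $Q(D)\subset C$. For $c\in C$ put

$$I_D(c)=\{y\in E:\langle y-c,w-Jc\rangle\le0\text{ for all }w\in D\text{ with }Qw=c\},\qquad X_D=\bigcap_{c\in C}I_D(c).$$

A map $T:C\to E^*$ is *$D$-inward* if $J^{-1}Tc\in I_D(c)$ for all $c\in C$.

**Remark 1.** The set $X_D$ is closed and convex, and it contains $\widehat C$ by Lemma 2.2. There are two basic cases.

(I) If $C$ is convex, then $D=E^*$ is admissible. By Lemma 2.2, the closed set $I_D(c)$ contains $c+t(y-c)$ for all $t\ge0$ and $y\in C$. So $T$ is $D$-inward whenever $J^{-1}T$ is weakly inward.

(II) If $JC$ is weakly sequentially closed, in particular if it is closed and convex, then $D=JC$ is admissible, because $QJc=c$. Here $I_D(c)=E$ for every $c$. So every map is $D$-inward and $X_D=E$.

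For $c,y\in E$ define

$$H(c,y)=\{b\in E^*:V(y,b)\le V(c,b)\}=\{b\in E^*:2\langle c-y,b\rangle\le\|c\|^2-\|y\|^2\}.$$

This is a closed half-space, or all of $E^*$ if $y=c$.

We need four lemmas. The first adapts to nonconvex sets the convergence of projections onto nested sets used by Kimura and Takahashi [10].

**Lemma 3.2.** *Let $W_1\supset W_2\supset\cdots$ be weakly sequentially closed subsets of $E^*$ with $W=\bigcap_nW_n\ne\emptyset$. Let $u_n\to x$ in $E$, let $\varepsilon_n\to0$, and let $w_n\in W_n$ satisfy $V(u_n,w_n)\le\inf_{W_n}V(u_n,\cdot)+\varepsilon_n$. Then every subsequence of $\{w_n\}$ has a further subsequence that converges in norm to a minimizer of $V(x,\cdot)$ on $W$. The same holds with $E$ and $E^*$ interchanged.*

*Proof.* For each $b\in W$ we have $\limsup V(u_n,w_n)\le V(x,b)$. Hence $\{w_n\}$ is bounded, and any subsequence has a further subsequence with $w_n\rightharpoonup w$. The limit lies in every $W_k$, so $w\in W$. Along this subsequence $\langle u_n,w_n\rangle\to\langle x,w\rangle$, and therefore

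$$V(x,w)\le\liminf V(u_n,w_n)\le\limsup V(u_n,w_n)\le V(x,b)\qquad\forall b\in W.$$

Thus $w$ is a minimizer. Taking $b=w$ gives $\|w_n\|\to\|w\|$, so $w_n\to w$ by the Kadec–Klee property. The last assertion holds because (K) is symmetric in $E$ and $E^*$. ∎

**Remark 2.** Apply Lemma 3.2 to constant sequences of sets. It shows that $V(x,\cdot)$ attains its minimum on every nonempty weakly sequentially closed set, and that $J$, $J^{-1}$, $Q_L$ and $P_B$ are norm continuous. The interchanged form, with all sets equal to $E$, also gives

$$c_n\to c\ \text{ and }\ \phi(y_n,c_n)\to0\quad\Longrightarrow\quad y_n\to c.\tag{3.1}$$

The next lemma replaces the convexity of $JC$. The case $b=w$ of part (b) is a form of the observation of Takahashi and Takeuchi [16] that projecting an attractive point onto a convex domain produces a fixed point. See Lin and Takahashi [13] for attractive points in Banach spaces.

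**Lemma 3.3.** *Let $D$ be admissible, $w\in D$, $c=Qw$ and $y\in I_D(c)$. Then:*

(a) $\phi(y,c)+V(c,w)\le V(y,w)$;

(b) $\phi(y,c)\le2\|y-c\|\,\|b-w\|$ *for every* $b\in H(c,y)$.

*Proof.* By definition, $\langle y-c,w-Jc\rangle\le0$. So (a) follows from (2.1). For $b\in H(c,y)$, identity (2.1) with $b$ in place of $w$ gives

$$\phi(y,c)\le2\langle y-c,b-Jc\rangle\le2\langle y-c,b-w\rangle.\qquad∎$$

**Lemma 3.4.** *Let $f$ and $A$ be monotone, let $\varphi$ be arbitrary, and assume (R). Then:*

(a) *the solution $v=K_ru$ of (1.2) is unique, and $K_ru=u$ if and only if $u\in GMEP$;*

(b) $\phi(K_ru,z)\le\phi(u,z)$ *for $u\in C$ and $z\in GMEP$;*

(c) *if $u_n\to u$ in $C$, $\inf r_n>0$ and $K_{r_n}u_n\to u$, then $u\in GMEP$.*

*Proof.* Let $v$ and $v'$ solve (1.2) for $(u,r)$ and $(u',s)$ respectively. Test the first inequality at $v'$ and the second at $v$, and add. Since $\Theta$ is monotone,

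$$\Big\langle\frac{u-v}{r}-\frac{u'-v'}{s},\,Jv-Jv'\Big\rangle\ge0.\tag{3.2}$$

(a) If $(u,r)=(u',s)$, then (3.2) reads $\langle v-v',Jv-Jv'\rangle\le0$, so $v=v'$. For $v=u$, inequality (1.2) is (1.1).

(b) Taking $u'=v'=z$ in (3.2) gives $\langle u-v,Jz-Jv\rangle\le0$. By (2.1), $\phi(u,z)\ge\phi(u,v)+\phi(v,z)$.

(c) Apply (3.2) to $(u_n,r_n)$ and $(u,1)$, and let $n\to\infty$. We obtain $\langle u-K_1u,Ju-JK_1u\rangle\le0$. Hence $K_1u=u$. ∎

Condition (R) can also be verified when $JC$ is not convex. The following criterion is modelled on the invariance criteria for monotone operators in Brezis [3].

**Lemma 3.5.** *Let $D$ be admissible and convex, and let $A=0$. Suppose that $f$ is defined on $D\times D$ and satisfies $(A_1)$–$(A_4)$, that $\varphi:D\to\mathbb R$ is convex and lower semicontinuous, and that*

$$f(w,JQw)+\varphi(JQw)\le\varphi(w)\qquad\forall w\in D.\tag{3.3}$$

*Then (R) holds. Condition (3.3) is automatic if $D=JC$.*

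*Proof.* Let $u\in C$ and $r>0$. The bifunction $g(a,b)=f(a,b)+\varphi(b)-\varphi(a)$ satisfies $(A_1)$–$(A_4)$ on $D$. By Lemma 2.4 in $E^*$, there is $w\in D$ with

$$g(w,b)+\frac1r\langle J^{-1}w-u,b-w\rangle\ge0\qquad\forall b\in D.$$

Put $c=Qw\in C$. Taking $b=Jc$ and using (3.3), we get $\langle J^{-1}w-u,Jc-w\rangle\ge0$. Lemma 2.2 gives $\langle u-c,Jc-w\rangle\ge0$. Adding these, $\langle J^{-1}w-c,w-Jc\rangle\le0$, so $w=Jc$. Therefore $v=c$ solves (1.2). Finally, if $D=JC$, then $JQw=w$, and (3.3) follows from $(A_1)$. ∎

In a Hilbert space, under the hypotheses of Theorem 1.1, $\Theta$ itself satisfies $(A_1)$–$(A_4)$. In that case (R) follows directly from Lemma 2.4.

We can now prove the main theorem. Let $N(x)$ denote the set of minimizers of $\phi(x,\cdot)$ on $\Omega$. We call its elements the *nearest solutions* to $x$.

**Theorem 3.6.** *Let $E$ satisfy (K), let $C\subset E$ be nonempty and closed, and let $D$ be admissible for $C$. Let $f$ and $A$ be monotone, let $\varphi:JC\to\mathbb R$ be any function, and assume (R). Let $T_i:C\to E^*$, $i\ge1$, be $D$-inward generalized $J$-nonexpansive maps with $\Omega\ne\emptyset$, and put $S_i=J^{-1}T_i$. Assume one of the following:*

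(N1) *every $T_i$ is closed, and $\Lambda_n=\{1,\dots,n\}$;*

(N2) *$\{T_n\}$ satisfies the NST-condition with a family $\Gamma$ of closed maps such that $F_J(\Gamma)\cap GMEP=\Omega$, and $\Lambda_n=\{n\}$.*

*Let $x\in X_D$, $\inf r_n>0$ and $0\le\varepsilon_n\to0$. Starting from $D_1=D$, define*

$$\begin{cases}w_n\in D_n\ \text{ with }\ V(x,w_n)\le\min_{D_n}V(x,\cdot)+\varepsilon_n,\\[2pt] x_n=Qw_n,\qquad v_n=K_{r_n}x_n,\\[2pt] D_{n+1}=D_n\cap H(x_n,v_n)\cap\bigcap_{i\in\Lambda_n}H(x_n,S_ix_n).\end{cases}\tag{3.4}$$

*Then the following hold.*

(a) *Every subsequence of $\{x_n\}$ has a further subsequence that converges strongly to a point of $N(x)$. In particular $N(x)\ne\emptyset$, and $\{x_n\}$ converges strongly to the nearest solution whenever it is unique.*

(b) *If $D$ is convex, then there is a unique sunny generalized nonexpansive retraction $R$ of $X_D$ onto $\Omega$, and $x_n\to Rx$ for every $x\in X_D$.*

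(c) *For every admissible $D$, the points $x$ for which $N(x)$ is a singleton form a dense $G_\delta$ subset of $X_D$.*

*Proof.* **Step 1.** *The scheme is well defined, and $J\Omega\subset D_\infty:=\bigcap_nD_n$.*

Suppose that $D_n\subset D$ is weakly sequentially closed and contains $J\Omega$, as is true for $n=1$. By Remark 2, $w_n$ exists. By admissibility $x_n\in C$, so $v_n$ and $S_ix_n$ are defined. For $z\in\Omega$, Lemma 3.4(b) and Definition 2.1 give

$$\phi(v_n,z)\le\phi(x_n,z),\qquad\phi(S_ix_n,z)\le\phi(x_n,z).\tag{3.5}$$

Thus $Jz\in D_{n+1}$. The set $D_{n+1}$ is again weakly sequentially closed, which completes the induction.

Call a subsequence of indices *good* if along it $w_n$ converges in norm to a minimizer $\bar w$ of $V(x,\cdot)$ on $D_\infty$. By Lemma 3.2, every subsequence contains a good one. Along a good subsequence, $x_n\to\bar x:=Q\bar w\in C$. In particular, the whole sequence $\{x_n\}$ is bounded.

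**Step 2.** *For each $n$, let $y_n$ be any one of the points $v_n$ and $S_ix_n$, $i\in\Lambda_n$. Then $y_n\to\bar x$ along each good subsequence.*

By (3.5), $\{y_n\}$ is bounded. We have $y_n\in I_D(x_n)$, because $v_n\in C$ and each $T_i$ is $D$-inward. Also $\bar w\in D_{n+1}\subset H(x_n,y_n)$. So Lemma 3.3(b) gives

$$\phi(y_n,x_n)\le2\|y_n-x_n\|\,\|\bar w-w_n\|\to0$$

along the subsequence. Now apply (3.1).

**Step 3.** *For each good subsequence, $\bar x\in\Omega$.*

By Step 2, $v_n\to\bar x$ along the subsequence. Hence $\bar x\in GMEP$ by Lemma 3.4(c).

Assume (N1) and fix $i$. Since $i\in\Lambda_n$ for $n\ge i$, Step 2 gives $T_ix_n=JS_ix_n\to J\bar x$ along the subsequence. As $T_i$ is closed, $T_i\bar x=J\bar x$.

Assume (N2). By Step 2, $\|Jx_n-T_nx_n\|\to0$ along every good subsequence. Every subsequence contains a good one, so this limit holds along the whole sequence. The NST-condition gives $\|Jx_n-Tx_n\|\to0$ for each $T\in\Gamma$. Returning to the given subsequence, we get $Tx_n\to J\bar x$, and closedness gives $T\bar x=J\bar x$. So $\bar x\in F_J(\Gamma)\cap GMEP=\Omega$.

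**Step 4.** *$\bar w=J\bar x$ and $\bar x\in N(x)$.*

Since $x\in I_D(\bar x)$ and $J\Omega\subset D_\infty$, Lemma 3.3(a) and the minimality of $\bar w$ give

$$\phi(x,\bar x)+V(\bar x,\bar w)\le V(x,\bar w)\le\phi(x,z)\qquad\forall z\in\Omega.$$

Hence $\bar x\in N(x)$. Taking $z=\bar x$ gives $V(\bar x,\bar w)=0$, that is, $\bar w=J\bar x$. This proves (a).

**Step 5.** *Proof of (b).*

If $D$ is convex, then $D_\infty$ is closed and convex, and $J\bar x=P_{D_\infty}x$. By (2.2),

$$\langle x-\bar x,Jz-J\bar x\rangle\le0\qquad\forall z\in\Omega.\tag{3.6}$$

By (2.1), $\phi(x,z)\ge\phi(x,\bar x)+\phi(\bar x,z)$ for $z\in\Omega$. Thus $N(x)=\{\bar x\}$, and $x_n\to\bar x$ by (a). Define $Rx$ to be the only element of $N(x)$. Then $R$ is a retraction of $X_D$ onto $\Omega$, and (b) follows from (3.6) and Lemma 2.5.

**Step 6.** *Proof of (c).*

Put

$$W=D\cap\bigcap_{c\in C}\Big(H(c,K_1c)\cap\bigcap_{i\ge1}H(c,S_ic)\Big).$$

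This set is weakly sequentially closed and contains $J\Omega$. Let $w\in W$ and $c=Qw$. Lemma 3.3(b) with $b=w$ gives $K_1c=c$ and $S_ic=c$ for all $i$, so $c\in\Omega$. For $x\in X_D$, Lemma 3.3(a) gives $V(x,w)\ge\phi(x,c)$, with strict inequality unless $w=Jc$. Consequently the minimizers of $V(x,\cdot)$ on $W$ are exactly the points of $JN(x)$.

By Lemma 3.2 with $W_n=W$, and the continuity of $J^{-1}$, each set

$$Z_k=\{x\in X_D:\text{ there are }z,z'\in N(x)\text{ with }\|z-z'\|\ge1/k\}$$

is closed. So the set in (c), which equals $X_D\setminus\bigcup_kZ_k$, is a $G_\delta$.

For density we use Stechkin's segment argument [15]. Let $x\in X_D$ and $z\in N(x)$, and put $u_t=(1-t)x+tz\in X_D$ for $0\le t\le1$. For $z'\in\Omega\setminus\{z\}$, the function $t\mapsto\phi(u_t,z')-\phi(u_t,z)$ is affine, nonnegative at $0$ and positive at $1$. Hence $N(u_t)=\{z\}$ for $0<t\le1$, and $u_t\to x$ as $t\downarrow0$. ∎

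Case (I) of Remark 1 gives the following result, in which $JC$ is unrestricted.

**Corollary 3.7.** *Let $C$ be any nonempty closed convex subset of a space satisfying (K). Let $f$ and $A$ be monotone and assume (R). Let $T_i:C\to E^*$ be generalized $J$-nonexpansive maps satisfying (N1) or (N2), with each $J^{-1}T_i$ weakly inward and $\Omega\ne\emptyset$. Then the sunny generalized nonexpansive retraction $R$ of $C$ onto $\Omega$ exists. For every $x\in C$, the sequence (3.4) with $D_1=E^*$, $\inf r_n>0$ and $0\le\varepsilon_n\to0$ converges strongly to $Rx$.*

We now show that these hypotheses are needed by every method of a very general kind. The proofs are adversary arguments in the spirit of Nemirovsky and Yudin [14].

**Definition 3.8.** A sequence of maps $T_i:C\to E^*$ is a *regular family* if the maps are continuous and generalized $J$-nonexpansive, have a common $J$-fixed point, and satisfy the NST-condition with $\Gamma=\{T_i:i\ge1\}$.

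Fix $C,f,\varphi,A$. A *method* assigns a sequence $\{x_n\}\subset E$ to each starting point $x$ and each regular family, subject to one requirement. Given $x$, the family and $n$, there is $m$ such that every regular family with the same $T_1,\dots,T_m$ produces the same $x_n$ from $x$.

A method may therefore use complete knowledge of $C,f,\varphi,A$, and of finitely many maps at each step. Wherever they are defined, both the iteration of [5] and scheme (3.4), with a fixed rule for choosing $w_n$, have this form.

**Lemma 3.9.** *Let $E$ be uniformly convex and uniformly smooth. Let $B_1\supset B_2\supset\cdots$ be closed convex subsets of $E^*$ with $JC\cap\bigcap_iB_i\ne\emptyset$. Then the maps $T_i=P_{B_i}|_C$ form a regular family, and $F_J(T_i)=C\cap J^{-1}B_i$.*

*Proof.* The maps are continuous by Remark 2, and $T_iu=Ju$ exactly when $Ju\in B_i$. They are generalized $J$-nonexpansive by (2.1) and (2.2). Let $\{u_n\}\subset C$ be bounded with $\|Ju_n-T_nu_n\|\to0$. Then $V(u_n,T_nu_n)\to0$. For $n\ge i$ we have $B_n\subset B_i$, so $V(u_n,T_iu_n)\le V(u_n,T_nu_n)$. Lemma 2.3 in $E^*$ now gives $\|Ju_n-T_iu_n\|\to0$. ∎

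**Theorem 3.10.** *Let $C$ be a nonempty closed subset of a uniformly convex and uniformly smooth space $E$, and let $f$, $\varphi$ and $A$ be zero. The following are equivalent.*

(i) *$JC$ is weakly sequentially closed.*

(ii) *There is a method that converges strongly to the nearest solution for every $x\in E$ and every regular family for which $N(x)$ is a singleton.*

*Proof.* Here (R) holds with $v=u$. So (i) implies (ii) by Theorem 3.6(a) and case (II) of Remark 1.

Assume (ii), and suppose that $b_n\in JC$ and $b_n\rightharpoonup b\notin JC$. The set $JC$ is norm closed. Let $d$ be the point of $JC\cap[b,b_1]$ closest to $b$. Then $d\ne b$ and

$$JC\cap[b,d]=\{d\}.\tag{3.7}$$

**Step 1.** *Choice of $x$.*

Put $M=\sup_n\|b_n\|^2$ and $\Delta_m=\operatorname{co}\{b,d,b_m\}$. Apply Theorem 3.6(c) to the compact set $J^{-1}(JC\cap\Delta_m)$, with $D=JC\cap\Delta_m$ and all maps equal to $J$. It shows that, for $x$ in a dense $G_\delta$ subset of $E$, the function $V(x,\cdot)$ has exactly one minimizer $d_m$ on $JC\cap\Delta_m$.

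By Baire's theorem, we can fix an $x$ that has this property for all $m$ and satisfies $2\langle x,b-d\rangle>M+1$. Now $V(x,d)-V(x,b_m)\ge2\langle x,b_m-d\rangle-M>1$ for large $m$. After discarding finitely many terms and renumbering,

$$V(x,d_m)\le V(x,b_m)<V(x,d)-1\qquad\forall m.\tag{3.8}$$

**Step 2.** *Construction of the family.*

For $i\ge m$ let $B(m,i)=\overline{\operatorname{co}}\big(\{d,b_m\}\cup\{b_j:j\ge i\}\big)$. These sets are weakly closed, so they contain $b$. For $u\in E$, the supremum of $\langle u,\cdot\rangle$ on $B(m,i)$ tends to its maximum on $\Delta_m$ as $i\to\infty$. Its supremum on $B(m,m)$ tends to its maximum on $[b,d]$ as $m\to\infty$. By the separation theorem,

$$\bigcap_{i\ge m}B(m,i)=\Delta_m,\qquad\bigcap_mB(m,m)=[b,d].\tag{3.9}$$

We choose $1=m_1<m_2<\cdots$ and $0=n_0<n_1<\cdots$ inductively, and put $B_i=B(m_k,i)$ for $m_k\le i<m_{k+1}$. The sets $B_i$ decrease and contain $d$.

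Suppose that $m_1,\dots,m_k$ have been chosen. The *$k$th trial family* is the family of Lemma 3.9 obtained by using the $k$th formula for $B_i$ for all $i\ge m_k$. By (3.9), its only nearest solution is $J^{-1}d_{m_k}$. By (ii) and (3.8), there is $n_k>n_{k-1}$ such that the method applied to this family gives

$$\phi(x,x_{n_k})<V(x,d)-1.\tag{3.10}$$

Choose $m_{k+1}>m_k$ so large that $x_{n_k}$ is determined by the maps with index less than $m_{k+1}$.

**Step 3.** *The contradiction.*

The final family agrees with the $k$th trial family at all indices below $m_{k+1}$. So its iterates satisfy (3.10) for every $k$. By (3.7) and (3.9), its solution set is $\{J^{-1}d\}$. Then (ii) forces $\phi(x,x_n)\to V(x,d)$, which contradicts (3.10). ∎

In $\ell_p$ the obstruction remains even if any solution is accepted.

**Theorem 3.11.** *Let $E=\ell_p$, $1<p<\infty$, $p\ne2$, with coordinates indexed by $0,1,2,\dots$. Let $L=\{u:u_0=1\}$, $f=0$ and $\varphi=0$. Consider either of the following settings:*

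(a) $C=L$ *and* $A=0$;

(b) $C=E$ *and* $Au=(u_0-1,0,0,\dots)$.

*Fix any starting point. Then no method converges strongly to a point of $\Omega$ for every regular family with $\Omega\ne\emptyset$.*

*Proof.* In both settings $GMEP=L$. So a family from Lemma 3.9 has $J\Omega=JL\cap\bigcap_iB_i$.

Let $q=p/(p-1)$ and $\gamma=2^{(q-2)/q}$. For $\xi=(\xi_1,\xi_2,\dots)\in\ell_q$ put $\iota(\xi)=\gamma(1,\xi_1,\xi_2,\dots)\in E^*$. The zeroth coordinate of $J^{-1}\iota(\xi)$ equals $\gamma(1+\|\xi\|^q)^{(2-q)/q}$. Since $q\ne2$,

$$\iota(\xi)\in JL\iff\|\xi\|=1.\tag{3.11}$$

Let $e_1,e_2,\dots$ be the unit vectors of $\ell_q$, and let $\pi_i$ be the coordinate projection onto $\operatorname{span}\{e_1,\dots,e_i\}$. Given $1=m_1<m_2<\cdots$, put

$$\eta_k=\sum_{j=1}^k2^{-j/q}e_{m_j},\qquad G_k=\operatorname{co}\{0,\eta_k,e_{m_k}\},$$

$$B_i=\iota\big(\{\xi:\|\xi\|\le1,\ \pi_i\xi\in G_k\}\big)\qquad(m_k\le i<m_{k+1}).$$

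These sets are closed and convex. They decrease, because $\pi_i$ fixes $G_k$ pointwise for $i\ge m_k$, and $\pi_{m_{k+1}-1}G_{k+1}=[0,\eta_k]\subset G_k$.

Suppose that a method as in the statement exists. We choose the $m_k$ inductively. Given $m_1,\dots,m_k$, form the $k$th trial family as in the preceding proof. For this family $\bigcap_iB_i=\iota(G_k)$. Since $\|\eta_k\|<1$, the only unit vector in $G_k$ is $e_{m_k}$. By (3.11), $J\Omega=\{\iota(e_{m_k})\}$. Hence there is $n_k>n_{k-1}$ with

$$\|Jx_{n_k}-\iota(e_{m_k})\|<\gamma/4.$$

Choose $m_{k+1}>m_k$ so that $x_{n_k}$ is determined by the maps with index less than $m_{k+1}$.

The vector $\eta=\lim\eta_k$ has norm one, and $\pi_i\eta=\eta_k$ for $m_k\le i<m_{k+1}$. So $\iota(\eta)\in JL\cap\bigcap_iB_i$, and the final family is regular with $\Omega\ne\emptyset$. Its iterates satisfy $\|Jx_{n_k}-Jx_{n_l}\|>\gamma/2$ for $k\ne l$. Since $J$ is continuous, they do not converge, which is a contradiction. ∎

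**Remark 3.** In setting (a), every hypothesis of Corollary 3.7 other than inwardness holds. In setting (b), every hypothesis other than (R) holds, so (R) must fail there.

Setting (b) also satisfies all the printed hypotheses of Theorem 1.1. That theorem therefore needs an additional assumption, and replacing its iteration by another method cannot remove this need. Concretely, by (3.11), $J(GMEP)$ contains $\iota(e_1)$ and $\iota(-e_1)$ but not their midpoint, contrary to [5, Lemma 3.3(d)]. The underlying reason is that $\langle y-v,Av\rangle$ need not be convex as a function of $Jy$.

## 4. An example

Let $\mathbb T=\mathbb R/\mathbb Z$ and $E=L_p(\mathbb T^2)$, where $1<p<\infty$, $p\ne2$ and $\frac1p+\frac1q=1$. Let

$$C=\Big\{u\in E:u\ge0,\ \int u=1\Big\},\qquad D=L_q(\mathbb T^2).$$

For $u\in C$ let $m_u(t)=\int_{\mathbb T}u(s,t)\,ds$, and define

$$(Su)(s,t)=\int_{\mathbb T}u(s,t-\theta)\,m_u(\theta)\,d\theta,\qquad T_i=JS\quad(i\ge1).$$

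Take $f=0$, $A=0$ and $\varphi(w)=\|w-\tau w\|_q$, where $(\tau w)(s,t)=w(s+\frac12,t)$. We claim that Corollary 3.7 applies, although neither $JC$ nor $J\Omega$ is convex or weakly sequentially closed.

*Proof.* (a) *The maps.* Since $m_u$ is a probability density, $S(C)\subset C$. Minkowski's inequality gives $\|Su\|\le\|u\|$ and $\|Su-Su'\|\le(1+\|u'\|)\|u-u'\|$. So $S$ is continuous, and (N1) holds.

Taking Fourier coefficients in $t$, the equation $Su=u$ becomes $\hat u(s,k)(\hat m_u(k)-1)=0$. Since $|\hat m_u(k)|<1$ for $k\ne0$, the fixed points of $S$ are the densities that do not depend on $t$. For such a density $z$, the function $Jz$ does not depend on $t$ either. Hence $\langle Su,Jz\rangle=\langle u,Jz\rangle$, and so $\phi(Su,z)\le\phi(u,z)$.

(b) *Condition (R).* Fix $w\in L_q$. The function $\lambda\mapsto\int J^{-1}\big((w-\lambda)^+\big)$ is continuous. It tends to $0$ as $\lambda\to+\infty$. It tends to $+\infty$ as $\lambda\to-\infty$, because then $(w-\lambda)^+/|\lambda|\to1$ in $L_q$. So there is $\lambda$ with $c:=J^{-1}\big((w-\lambda)^+\big)\in C$. For $y\in C$,

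$$\langle y-c,w-Jc\rangle=\langle y-c,\lambda-(w-\lambda)^-\rangle=-\langle y,(w-\lambda)^-\rangle\le0.$$

By Lemma 2.2, $JQw=(w-\lambda)^+$. The real function $\alpha\mapsto(\alpha-\lambda)^+$ is $1$-Lipschitz, so $\varphi(JQw)\le\varphi(w)$. Lemma 3.5 now gives (R).

(c) *The dual images.* Here $GMEP=\{u\in C:\tau u=u\}$. So $\Omega$ consists of the densities that depend only on $s$ and have period $\frac12$. It contains $u_n=2\cdot\mathbf 1_{\{\sin4\pi ns>0\}}$, and

$$Ju_n=2^{1-2/p}u_n\rightharpoonup2^{1-2/p}\mathbf 1=J\big(2^{1-2/p}\mathbf 1\big)\notin JC.$$

Thus $JC$ and $J\Omega$ are not weakly sequentially closed. Being norm closed, they are not convex. ∎

By [12], there is no sunny generalized nonexpansive retraction of $E$ onto $C$ or onto $\Omega$. Nevertheless, such a retraction of $C$ onto $\Omega$ exists, and (3.4) computes it.

## 5. Applications

In $\ell_p$ there are large classes of convex sets for which inwardness is unnecessary.

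**Theorem 5.1.** *Let $C\subset\ell_p$ be closed and convex with $0\in C$. Assume either that $2\le p<\infty$, or that $1<p<\infty$ and $C$ is a cone. Let $f$ and $A$ be monotone and assume (R). Let $T_i:C\to\ell_q$ be generalized $J$-nonexpansive maps satisfying (N1) or (N2), with $\Omega\ne\emptyset$. Then conclusions (a) and (c) of Theorem 3.6 hold with $D=JC$ and $X_D=\ell_p$.*

*Proof.* By Remark 1, it suffices to show that $JC$ is weakly sequentially closed. Let $u^n\in C$ and $Ju^n\rightharpoonup w$. Since $0\in JC$, we may assume that $w\ne0$. Along a subsequence, $u^n\rightharpoonup u\in C$ and $\|u^n\|\to\rho$, where $\rho\ge\|u\|$ and $\rho>0$.

Taking limits in each coordinate gives $w_j=\rho^{2-p}|u_j|^{p-1}\operatorname{sgn}u_j$. So $u\ne0$ and $w=J(tu)$ with $t=(\|u\|/\rho)^{p-2}>0$. If $p\ge2$, then $t\le1$. Under either assumption, $tu\in C$. ∎

For variational inequalities, (R) can also be dropped when the normalized duality map is weak-to-weak sequentially continuous. This covers all smooth, strictly convex, finite-dimensional spaces and their $\ell_2$-sums. By Theorem 3.11(b), some restriction on the space is necessary.

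**Theorem 5.2.** *Let $E$ satisfy (K), with $J$ weak-to-weak sequentially continuous, and let $C\subset E$ be closed and convex. Let $f=0$ and $\varphi=0$, and let $A:C\to E^*$ be continuous and monotone. Let $T_i:C\to E^*$ be generalized $J$-nonexpansive maps satisfying (N1) or (N2), with $\Omega\ne\emptyset$. In (3.4), take $D_1=JC$, choose $v_n\in C$ with*

$$\langle y-v_n,Av_n+Jv_n-Jx_n\rangle\ge0\qquad\forall y\in C,\tag{5.1}$$

*and replace $H(x_n,v_n)$ by $JL_n$, where $L_n=\{y\in E:\langle y-v_n,Jx_n-Jv_n\rangle\le0\}$. Then conclusion (a) of Theorem 3.6 holds for every $x\in E$.*

*Proof.* Let $L\subset E$ be closed and convex, and suppose that $u_n\in L$ and $Ju_n\rightharpoonup w$. A subsequence of $\{u_n\}$ converges weakly to some $u\in L$, and then $w=Ju$. So $JC$ and all the sets $JL_n$ are weakly sequentially closed.

The point $v_n$ exists by Lemma 2.4. For $z\in\Omega$,

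$$\langle z-v_n,Jx_n-Jv_n\rangle\le\langle z-v_n,Av_n\rangle\le\langle z-v_n,Az\rangle\le0.$$

Hence $J\Omega\subset D_n$ for all $n$, as in Step 1 of Theorem 3.6.

Here $w_n=Jx_n$. So along a good subsequence $x_n\to\bar x$, where $J\bar x$ minimizes $V(x,\cdot)$ on $D_\infty$. In particular, $\bar x\in L_n$ for all $n$. By (2.1), $\phi(v_n,x_n)\le\phi(\bar x,x_n)\to0$ along the subsequence, and so $v_n\to\bar x$ by (3.1). Passing to the limit in (5.1) gives $\bar x\in GMEP$.

The parts of Steps 2 and 3 that concern the maps $T_i$ are unchanged, and they give $\bar x\in\Omega$. Since $J\Omega\subset D_\infty$, we conclude that $\bar x\in N(x)$. ∎

**Remark 4.** Our results compare with earlier work as follows.

1. With $D=JC$ convex and (N2), Theorem 3.6(b) gives the conclusion of Theorem 1.1, for scheme (3.4), whenever (R) holds. The averaging parameter of [5] is not needed. With trivial equilibrium data, the same case covers closed, possibly nonconvex sets $C$ with $JC$ closed and convex.
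2. The new points are the removal of every condition on $JC$ for weakly inward maps on convex sets, the exact condition on $JC$ for general maps, and the impossibility results. The example of Section 4 lies outside the hypotheses of [5], [11] and [19].
3. Theorem 3.6 also replaces uniform convexity and uniform smoothness by (K), dispenses with the NST-condition for closed maps, and allows nonsummable minimization errors. These refinements follow ideas known in other settings; see [10], [21] and [7].
4. Under (N1), one may impose countably many further monotone problems (1.1) that satisfy (R), provided a common solution exists. Each corresponding map $JK_1$ is $D$-inward, generalized $J$-nonexpansive by Lemma 3.4, and closed by (3.2). It can therefore be added to the family $\{T_i\}$.
5. In Corollary 3.7, finding $w_n$ is a convex problem with finitely many linear constraints. When $D$ is not convex, and in Theorem 5.2, this subproblem may be nonconvex. We do not claim a rate of convergence.
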